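# Adaptive Prompt Design in Log-Concave Models: Exponential Savings in Labels, Polynomial Gains in Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The examples in a prompt can be fixed before any of them is labeled, or chosen in response to earlier labels. Mukherjee et al. (2024) propose one method of each kind, a G-optimal design (GO) and simulation-based active learning (SAL). They analyze both in Gaussian linear models, where responding to labels gains nothing. We study an exact Bayesian predictor when the labels are only assumed to be jointly log-concave. We construct such models in which SAL, with exact expectations and $T$ labels, has an expected test variance $\Omega(T/\log M)$ times smaller than that of every fixed design with $M$ labels, for $T\le M\le e^{cT}$. Conversely, in every log-concave model, a fixed design with $(T/\epsilon)^{O(T)}$ labels per test example comes within a factor $1+\epsilon$ of any adaptive policy with $T$ labels. This is tight up to the constant in the exponent when $T$ is large and $\epsilon\le 1/T$. At equal budgets, the exact minimizer of the G-optimal objective loses a factor of at most $48(T+1)^2$. Neither upper bound depends on the dimension or on the number of candidate examples.

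## 1 Introduction

In active prompt design, a learner selects $T$ examples from a pool, pays for their labels, and gives them to a predictor as context. The goal is a small predictive variance on given test examples. Mukherjee et al. (2024) propose two selection rules. GO greedily minimizes the posterior variance of a linear model and never reads a label. SAL simulates the effect of each candidate given the labels seen so far. It is introduced because labels should matter outside of the Gaussian linear model. However, their analysis stays within that model, where the two rules have the same objective.

This leaves open the question that motivates SAL: *how much is gained by reading the labels?* Some assumption is needed for a meaningful answer. If the first label can name the one example that reveals the test label, then two adaptive labels give zero error, while a fixed design must label most of the pool.

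We assume that the labels are jointly log-concave. This covers linear models with Gaussian, Laplace, logistic or uniform noise, and priors that are uniform on any convex body. In these models, every posterior is unimodal and maximum a posteriori prediction is a convex problem. One might therefore expect them to behave like Gaussian models. We show that they nearly do for fixed designs, and that they can differ exponentially for adaptive ones.

Our contributions are as follows.

**(1)** We separate SAL from all fixed designs (Theorem 1). For every constant factor and all large $T$, there is a log-concave model in which a fixed design needs $e^{\Omega(T)}$ labels to come within that factor of exact SAL with $T$ labels. A separation of $\exp(\Omega(T^{1/3}))$ holds for another adaptive policy with unit-length features, standard Gaussian noise and an isotropic log-concave prior (Theorem 2).

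**(2)** We show that the gain in variance is at most polynomial (Theorem 3). In every log-concave model, the exact minimizer of the G-optimal objective, used with a linear predictor, is within a factor $48(T+1)^2$ of every adaptive policy with Bayesian prediction.

**(3)** We bound the number of labels needed to replace adaptivity (Theorem 4). For one test example and large $T$, matching $T$ adaptive labels within a factor $1+\epsilon$ takes between $(1/\epsilon)^{cT}$ and $(T/\epsilon)^{CT}$ fixed labels in the worst log-concave model. For $\epsilon\le1/T$, this number is $\exp(\Theta(T\log(1/\epsilon)))$.

**(4)** We show that, for a fixed design in a log-concave model, the posterior variance is nearly independent of the labels (Theorem 5). Its logarithm has standard deviation at most $3$, whatever the number of labels. This follows from a sharp inequality for conditional information content.

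All results concern an exact Bayesian predictor, and we make no claim about trained language models. Section 2 gives the setting and Section 3 the selection methods. Section 4 states the results and Section 5 concludes. Related work is in Appendix A and the proofs are in Appendix B.

## 2 Setting

There are $n$ training examples with scalar labels $Y_1,\dots,Y_n$, and $K$ test examples with labels $Y_{*,1},\dots,Y_{*,K}$. Their joint law is known. The model is **log-concave** if $(Y_1,\dots,Y_n,Y_{*,k})$ has a log-concave density for every $k$. The main example is

$$Y_i=x_i^\top\theta_*+\varepsilon_i,\qquad Y_{*,k}=x_{*,k}^\top\theta_*,\tag{1}$$

where $\theta_*,\varepsilon_1,\dots,\varepsilon_n$ are independent with log-concave densities and $x_{*,k}\neq0$.

A **policy** $\pi$ with budget $1\le T\le n$ labels one new example in each of $T$ rounds. Each choice is a measurable function of the earlier labels. We denote the final history by $H$ and define

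$$R_k(\pi)=\mathbb E\operatorname{var}[Y_{*,k}\mid H],\qquad R(\pi)=\mathbb E\max_k\operatorname{var}[Y_{*,k}\mid H].$$

A **fixed design** is a policy that always labels the same set $S$, and we write $R_k(S)$ and $R(S)$ for it. A fixed design is still followed by Bayesian prediction. We take policies to be deterministic, since the results extend to randomized ones by conditioning on the seed.

The letters $c,C,T_0$ denote positive absolute constants that may change from line to line. A law is **isotropic** if it has mean zero and identity covariance.

## 3 Algorithms

### 3.1 G-optimal design

Let $f_k(S)$ be the mean squared error of the best affine predictor of $Y_{*,k}$ from $(Y_i)_{i\in S}$. Define

$$f(S)=\max_k f_k(S),\qquad S_*\in\arg\min_{|S|=T}f(S).$$

In model (1) with prior covariance $\Sigma_0$ and noise variance $\sigma^2$,

$$f(S)=\max_k\ x_{*,k}^\top\Big(\Sigma_0^{-1}+\sigma^{-2}\sum_{i\in S}x_ix_i^\top\Big)^{-1}x_{*,k}.$$

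This is the objective that GO minimizes greedily. Both $S_*$ and the output of GO are fixed designs.

### 3.2 Exact SAL

Given the current history $H_t$, **exact SAL** labels an example $i$ that minimizes

$$\max_k\ \mathbb E\big[\operatorname{var}[Y_{*,k}\mid H_t,Y_i]\ \big|\ H_t\big].$$

Up to a factor of two, this is the limit of the score of Mukherjee et al. (2024) as the number of simulations grows, when the predictor samples from the true posterior. Ties may be broken arbitrarily.

### 3.3 Unrolling a policy

For a fixed sequence of distinct indices $i_1,\dots,i_t$, regress $Y_{i_t}$ affinely on $Y_{i_1},\dots,Y_{i_{t-1}}$ and scale the residual to unit variance. We call the result the $t$-th **innovation**. Labels and innovations determine each other, so a policy can be viewed as reading innovations. Algorithm 1 converts a policy into a fixed design by running it on a grid.

> **Algorithm 1: Unrolled design (one test example)**
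>
> **Input:** policy $\pi$, grid width $\gamma$, range $r$, offsets $o_1,\dots,o_T\in[0,\gamma)$.
>
> 1. Set $S\leftarrow S_*$.
> 2. For every sequence $(z_1,\dots,z_T)$ with $z_t\in(o_t+\gamma\mathbb Z)\cap[-r,r]$, run $\pi$ as if its innovations were $z_1,\dots,z_T$. Add the examples that it requests to $S$.
>
> **Output:** $S$.

## 4 Analysis

### 4.1 Analysis of SAL

**Theorem 1.** *Let $2\le T\le M\le e^{cT}$ be integers. There is a log-concave model with one test example in which exact SAL with budget $T$ satisfies*

$$R(S)\ \ge\ c\,\frac{T}{\log M}\,R(\mathrm{SAL})\qquad\text{for every fixed design with }|S|\le M.$$

The proof is in Appendix B.3. In the model, $\Theta(T/\log M)$ labels measure an unknown scalar with smooth noise. Each noise term is also bounded by linear constraints, one for each word of an error-correcting code. The bound given by a constraint becomes visible only when a corresponding example is labeled.

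A constraint chosen in advance is almost never close to tight. However, $O(\log M)$ other labels identify one that is close to tight with constant probability. A fixed design therefore estimates at the rate of a sample mean, while SAL estimates at the rate of a sample maximum.

The effect does not require precise labels.

**Theorem 2.** *Let $2\le T\le M\le\exp(cT^{1/3})$ be integers. There is a model of the form (1) with one test example, unit-length features, $\mathcal N(0,1)$ noise and an isotropic log-concave prior, and a policy $\pi$ with budget $T$, such that*

$$R(S)\ \ge\ c\,\frac{T^{1/3}}{\log M}\,R(\pi)\qquad\text{for every fixed design with }|S|\le M.$$

The proof is in Appendix B.4. The policy uses two batches of labels, and the pool contains repeated feature vectors with independent noise. If the prior is replaced by the Gaussian with the same covariance, adaptivity gains nothing.

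### 4.2 Analysis of the G-optimal design

**Theorem 3.** *In every log-concave model, every policy $\pi$ with budget $T$ satisfies*

$$\max_k R_k(S_*)\ \le\ f(S_*)\ \le\ 48(T+1)^2R(\pi).$$

The proof is in Appendix B.5. The design $S_*$ and its linear predictor use only means and covariances. An $\alpha$-approximate minimizer of $f$ loses an additional factor $\alpha$. We do not claim an approximation ratio for the greedy rule.

The difficulty is that a policy can choose examples whose labels are atypical for those examples, so a bound for each fixed set does not suffice. We instead shrink the whole label vector toward its mean. This operation acts consistently on all subsets of labels, and it yields a pointwise density inequality that can be summed over the branches of the policy.

### 4.3 Analysis of the unrolled design

**Theorem 4.** *Let $0<\epsilon\le1/2$.*

*(a) For every log-concave model and every policy $\pi$ with budget $T$, there is a fixed design with $|S|\le K(T/\epsilon)^{CT}$ and $R_k(S)\le(1+\epsilon)R_k(\pi)$ for all $k$.*

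*(b) For every $T\ge T_0$, there are a log-concave model with one test example and a policy $\pi$ with budget $T$ such that $R(S)>(1+\epsilon)R(\pi)$ whenever $|S|\le(1/\epsilon)^{cT}$.*

The proof is in Appendix B.6. Part (a) shows that $O(\log(T/\epsilon))$ bits of each label suffice for selecting the later examples. It needs no continuity assumption on the policy.

### 4.4 Dependence on labels in a fixed design

**Theorem 5.** *Let $(Y,Z)\in\mathbb R^T\times\mathbb R^K$ have a log-concave density $p$. Then*

$$\operatorname{var}\big[\log p(Z\mid Y)\big]\le K,$$

*and this is sharp for all $T$ and $K$. Consequently, in every log-concave model, for every fixed design $S$ and every $k$, the standard deviation of $\log\operatorname{var}[Y_{*,k}\mid (Y_i)_{i\in S}]$ is at most $3$.*

The proof is in Appendix B.7. GO rests on the fact that Gaussian posterior variances do not depend on the labels. Theorem 5 shows that this property survives, up to constant factors, under log-concavity. Theorem 1 shows that it is nevertheless not enough to make a fixed design near-optimal.

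## 5 Conclusions

Under log-concavity, reading the labels can save exponentially many of them, and exact SAL can realize this saving. At equal budgets, it reduces the variance by at most a polynomial factor.

Two gaps remain. We place the worst ratio at equal budgets between $cT/\log T$ and $48(T+1)^2$, and do not determine its exponent. For constant $\epsilon$, the exponents in Theorem 4 differ by a factor $\log T$.

## A Related Work

**Gaussian models.** It is classical that adaptivity does not help at a fixed budget under a Gaussian prior (Wasilkowski and Woźniakowski, 1984; Chaloner and Verdinelli, 1995). Mukherjee et al. (2024), Hübotter et al. (2024) and Mussmann (2026) analyze greedy variance reduction in Gaussian models, where it produces a fixed design.

**Active learning.** Exponential savings are familiar in classification, where they come from binary search (Dasgupta, 2005). For linear measurements, adaptivity has been studied mainly for sparse signals (Arias-Castro et al., 2013). Neither setting is log-concave. We are not aware of an earlier superpolynomial separation for linear measurements under a log-concave prior.

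**Convex classes.** The closest analogue of Theorem 3 is in information-based complexity. For deterministic worst-case recovery on a convex set from $T$ arbitrary linear measurements, adaptivity gains a factor of at most $4(T+1)^2$ in error (Novak, 1995). Krieg et al. (2024) give polynomial bounds that also cover randomized algorithms. Our criterion is an average under a prior, and our measurements come from a prescribed pool. Foucart and Paouris (2023) prove that linear recovery is near-optimal under log-concave noise, for fixed measurements and a worst-case signal.

**Information content.** Bobkov and Madiman (2011) proved concentration of $\log p(X)$ for log-concave $X$. The sharp variance bound, which is the case $T=0$ of Theorem 5, is due to Nguyen and to Wang. Our proof extends the perspective-function argument of Fradelizi et al. (2016). Applying the unconditional bound to the joint and marginal densities separately, as in Hsieh and Cevher (2018), gives a conditional bound that grows with $T$ for general log-concave laws.

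**Techniques.** Shrinking a log-concave density toward its mean is a standard device; see Lovász and Vempala (2007). The random offsets in Algorithm 1 are subtractive dither (Schuchman, 1964). The construction in Appendix B.2 uses the same identity as the Gumbel-max trick.

## B Proofs

### B.1 Standard facts

**(F1)** Marginals, conditionals and affine images of log-concave laws are log-concave (Prékopa, 1973).

**(F2)** If $X$ has a log-concave density $e^{-V}$ on $\mathbb R^N$, then $\mathbb EV(X)\le\inf V+N$ and $\operatorname{var}V(X)\le N$ (Fradelizi et al., 2016).

**(F3)** A nonnegative log-concave variable has standard deviation at most its mean (Barlow et al., 1963). An isotropic log-concave scalar satisfies $\mathbb P(|X|>r)\le e^{1-r}$ (Lovász and Vempala, 2007), and hence $\mathbb EX^4\le C$.

**(F4)** A density on $\mathbb R$ bounded by $b$ has variance at least $1/(12b^2)$. A log-concave density on $\mathbb R$ with entropy $h$ and variance $v$ satisfies $\log4\le2h-\log v\le\log(2\pi e)$ (Marsiglietti and Kostina, 2018).

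**(F5)** Under a density $e^{-W}$ with $\nabla^2W\succ0$, we have $\operatorname{var}g\le\mathbb E[\nabla g^\top(\nabla^2W)^{-1}\nabla g]$ (Brascamp and Lieb, 1976).

**(F6)** For a prime $B$ and $0<\tau<1-1/B$, there is a linear code in $\mathbb F_B^D$ with minimum distance at least $\tau D$ and at least $B^{(1-H_B(\tau))D-1}$ words. Here $H_B$ is the $B$-ary entropy function (Varshamov, 1957).

### B.2 A block with hidden constraints

Let $\mathcal A\subset\mathbb R^d$ be finite, let $\Omega\subseteq\mathbb R^d$ be convex with nonempty interior, and let $\kappa>0$. Assume that a group of orthogonal maps preserves $\Omega$ and acts transitively on $\mathcal A$. Define

$$Z(s)=\sum_{a\in\mathcal A}e^{\langle a,s\rangle},\qquad q_a(s)=\frac{e^{\langle a,s\rangle}}{Z(s)},\qquad \xi(s)=\nabla\log Z(s)=\sum_aq_a(s)\,a,$$

and assume that $Z^{-\kappa}$ is integrable on $\Omega$. A **block** is a random vector $(s,u,(y_a)_{a\in\mathcal A})$ with density proportional to

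$$\mathbf 1\{s\in\Omega\}\ e^{\kappa u}\prod_{a\in\mathcal A}e^{y_a-e^{y_a}}\ \mathbf 1\{y_a\ge u+\langle a,s\rangle\}.\tag{2}$$

This density is log-concave because each factor is.

**Lemma 6.** *Let $G=e^uZ(s)$.*

*(a) The variables $s$ and $G$ are independent. The density of $s$ is proportional to $Z^{-\kappa}$ on $\Omega$, and $G\sim\mathrm{Gamma}(\kappa,1)$.*

*(b) We have $e^{y_a}=Gq_a(s)+E_a$, where the $E_a$ are independent $\mathrm{Exp}(1)$ variables, independent of $(s,G)$.*

*(c) There is a coupling with variables $(y'_a)$ that are independent of $(s,G)$ and satisfy $\mathbb P(y_a\ne y_a')\le\kappa/|\mathcal A|$ for each $a$.*

*Proof.* Since $\int_x^\infty e^{y-e^y}dy=e^{-e^x}$, the density of $(s,u)$ is proportional to $\exp(\kappa u-e^uZ(s))$ on $\Omega\times\mathbb R$. A change of variables gives (a).

Given $(s,u)$, the $e^{y_a}$ are independent $\mathrm{Exp}(1)$ variables conditioned to exceed $Gq_a(s)$. This gives (b).

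The total variation distance between $x+\mathrm{Exp}(1)$ and $\mathrm{Exp}(1)$ is at most $x$. By transitivity, $\mathbb Eq_a(s)=1/|\mathcal A|$. Coupling each coordinate optimally given $(s,G)$ gives (c). ∎

**The binary block.** Given $M\ge2$, (F6) provides a binary linear code with at least $4M$ words, length $d\le C\log M$ and relative distance at least $3/8$. Delete the coordinates that are identically zero, which can only increase the relative distance. Let $\mathcal A\subset\{-1,1\}^d$ be the code written with signs. Then $\sum_aa=0$, and $\langle a,a'\rangle\le d/4$ for $a\ne a'$.

Take $\Omega=[-4,4]^d$ and $\kappa=1$. Coordinatewise multiplication by codewords is the required transitive group.

**Lemma 7.** *In the binary block, $\mathbb E\max_aq_a(s)\ge1/6$.*

*Proof.* Let $\nu\propto1/Z$ be the density of $s$, and let $\beta=\int_{\partial\Omega}\nu$. The map $\xi$ is monotone and $\xi(0)=0$, so $\langle s,\xi(s)\rangle\ge0$. The divergence theorem for the field $s\,\nu(s)$ gives

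$$4\beta=d-\mathbb E\langle s,\xi\rangle\le d.$$

Next, $\operatorname{div}\xi=d-|\xi|^2$ and $\|\xi\|_\infty\le1$. The divergence theorem for $\xi\nu$ gives $d-2\,\mathbb E|\xi|^2\le\beta$. Hence $\mathbb E|\xi|^2\ge3d/8$. On the other hand,

$$|\xi|^2=\sum_{a,a'}q_aq_{a'}\langle a,a'\rangle\le\frac d4+\frac{3d}4\max_aq_a.$$

Taking expectations proves the claim. ∎

### B.3 Proof of Theorem 1

**The model.** Take $J\ge1$ independent binary blocks $(s_j,u_j,(y_{j,a})_a)$. Let $\theta$ be independent of them, with $e^{-\theta}\sim\mathrm{Exp}(1)$. Its density $\exp(-\theta-e^{-\theta})$ is log-concave. Put $W_j=\theta+u_j$.

The training labels are the coordinates of the $s_j$, the $W_j$, and the $y_{j,a}$. List the coordinates of the $s_j$, followed by $W_1,\dots,W_J$, as $F_1,\dots,F_m$, where $m=J(d+1)$. The test label is

$$Y_*=\theta+\sum_{l=1}^m\Lambda^{m+1-l}F_l,$$

with $\Lambda\ge2$ chosen below. The vector of all labels is an invertible linear image of $\theta$ and the blocks, so the model is log-concave. Once $F_1,\dots,F_m$ are known, predicting $Y_*$ is the same as estimating $\theta$.

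Define the slacks $\Delta_{j,a}=y_{j,a}-u_j-\langle a,s_j\rangle\ge0$, and set

$$D_{j,a}=W_j+\langle a,s_j\rangle-y_{j,a}=\theta-\Delta_{j,a}.$$

By Lemma 6(b), the slacks are independent given $(\theta,s,G)$, with

$$\mathbb P(\Delta_{j,a}>x\mid\theta,s,G)=\exp\big(-G_jq_a(s_j)(e^x-1)\big),\qquad x\ge0.\tag{3}$$

**Lemma 8.** *Every estimator of $\theta$ from $F_1,\dots,F_m$ and a fixed set of at most $M$ of the $y_{j,a}$ has mean squared error at least $1/(64J)$.*

*Proof.* By Lemma 6(c), outside an event of probability at most $M/|\mathcal A|\le1/4$, the chosen $y_{j,a}$ agree with variables that are independent of $(\theta,s,G)$.

Given $\theta$ and $s$, the variables $e^{W_j}Z(s_j)=e^\theta G_j$ are independent exponentials with rate $e^{-\theta}$. So the posterior of $e^{-\theta}$ given $F_1,\dots,F_m$ is a scaled $\mathrm{Gamma}(J+1,1)$ law. By Stirling's inequality, the posterior density of $\theta$ is at most

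$$\frac{(J+1)^{J+1}e^{-(J+1)}}{J!}\le\sqrt{\frac{J+1}{2\pi}}\le\sqrt J.$$

With the independent substitutes, the error therefore exceeds $1/(4\sqrt J)$ with probability at least $1/2$. With the true labels, this probability is at least $1/4$. ∎

**Lemma 9.** *Suppose that each $a_j$ is a function of $s_j$ and of its own independent randomness, and that $\mathbb Eq_{a_j}(s_j)\ge1/7$. Then $\Delta=\min_j\Delta_{j,a_j}$ satisfies $\mathbb E\min(\Delta,2J)^2\le C/J^2$.*

*Proof.* Write $q_j=q_{a_j}(s_j)$ and $Q=\sum_jq_j$. Averaging (3) over $G_j\sim\mathrm{Exp}(1)$ gives

$$(1+q_j(e^x-1))^{-1}\le e^{-q_jx}.$$

So, given the $s_j$ and the $a_j$, the variable $\Delta$ is stochastically dominated by an exponential with rate $Q$. By Hoeffding's inequality, $\mathbb P(Q<J/14)\le e^{-J/98}$. Hence the expectation is at most $392/J^2+4J^2e^{-J/98}$. ∎

We also use the following observation. If $|\hat\theta-\theta|\le\Delta+\eta$ with $\eta\ge0$, then clipping $\hat\theta$ to $[-J,J]$ gives an error of at most

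$$\min(\Delta,2J)+\eta+2|\theta|\,\mathbf 1\{|\theta|>J\}.\tag{4}$$

The last term has second moment at most $C/J^2$.

**Step 1: SAL first labels $F_1,\dots,F_m$.** Suppose that the history consists of $F_{<l}$. We need two bounds that hold uniformly over its values.

First, the conditional standard deviations of $\theta$ and of $F_l,\dots,F_m$ are at most some finite $B_0=B_0(d)$. Indeed, $s_j$ and $\log Z(s_j)$ are bounded. The posterior of $e^{-\theta}$ is a scaled gamma law with shape at least one. Finally, $G_j$ is independent of the history until $W_j$ is labeled.

Second, let $\mathcal G_l$ be generated by $\theta$ and all training labels other than $F_l$. We claim that

$$\mathbb E\big[\operatorname{var}[F_l\mid\mathcal G_l]\ \big|\ F_{<l}\big]\ge b^2$$

for an absolute $b>0$. By (2), $\Delta_j=\min_a\Delta_{j,a}$ is $\mathrm{Exp}(1)$ given $(s_j,(y_{j,a})_a)$.

- If $F_l=W_j$, the inner variance is therefore $1$.
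- If $F_l$ is a coordinate of $s_j$, then it is uniform given $\mathcal G_l$, on an interval of length at least $\min(\Delta_j,4)$. In this case $\Delta_j$ is independent of $F_{<l}$.

This proves the claim.

Labeling $F_l$ thus leaves an expected test variance of at most $(2B_0\Lambda^{m-l})^2$. Any other label is $\mathcal G_l$-measurable, so it leaves at least $(b\Lambda^{m+1-l})^2$. Choose $\Lambda>2B_0/b$. Then SAL labels $F_l$, and the step follows by induction.

**Step 2: SAL then labels the $y_{j,a}$ in decreasing order of $G_jq_a(s_j)$.** Put $\vartheta=e^{-\theta}$. The numbers

$$\lambda_{j,a}=e^{W_j+\langle a,s_j\rangle}=e^\theta G_jq_a(s_j)$$

are now known. By Lemma 6(b), labeling $y_{j,a}$ reveals $\vartheta+E_{j,a}/\lambda_{j,a}$.

Let $\lambda>\lambda'$ and $X=\vartheta+E/\lambda$. Let $N'$ be independent of everything else, equal to zero with probability $\lambda'/\lambda$, and exponential with rate $\lambda'$ otherwise. Then $E/\lambda+N'$ is exponential with rate $\lambda'$. So a label with rate $\lambda'$ is equivalent to observing $X+N'$, and its expected posterior variance is at least that of $X$.

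The inequality is strict. At every stage, the posterior density of $\vartheta$ is positive on an interval $(0,z)$, with $z\le\infty$, and vanishes beyond it. The updated posterior mean of $\theta$ is strictly decreasing in $X$ on this interval. Given $X+N'$, the law of $X$ charges every subinterval of $(0,X+N')$. So this posterior mean is not a function of $X+N'$.

Hence SAL always takes a largest remaining $\lambda_{j,a}$.

**Step 3: the risk.** After $J$ further rounds, the sum of $G_jq_a(s_j)$ over the pairs chosen by SAL is at least $\sum_jG_j\max_aq_a(s_j)$. By (3), the smallest slack among these pairs is stochastically dominated by the variable $\Delta$ of Lemma 9 with $a_j=\arg\max_aq_a(s_j)$. That lemma applies because of Lemma 7.

Estimate $\theta$ by the largest observed $D_{j,a}$, clipped to $[-J,J]$. By (4), its mean squared error is at most $C/J^2$. The posterior mean is at least as accurate, and more labels do not increase the expected variance. So $R(\mathrm{SAL})\le C/J^2$ whenever $T\ge J(d+2)$.

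Take $J=\lfloor T/(d+2)\rfloor$. For $M\le e^{cT}$ with $c$ small, we have $J\ge1$ and $J\ge cT/\log M$. Giving a fixed design the labels $F_1,\dots,F_m$ for free can only help it, so Lemma 8 gives $R(S)\ge1/(64J)$. ∎

### B.4 Proof of Theorem 2

Use $\theta$ and $J$ binary blocks as above, and let $\theta_*$ be their isotropic affine image. Every nonzero linear function of these variables, once centered and scaled to unit variance, equals $x^\top\theta_*$ for a unit vector $x$.

The test feature represents $\theta$. The pool contains $T$ copies of the feature of each coordinate of each $s_j$, and $T$ copies of the feature of each $D_{j,a}$. Every label has independent $\mathcal N(0,1)$ noise.

Each label is a noisy function of $F_1,\dots,F_m$ and at most one $y_{j,a}$. Since $\operatorname{var}\theta=\pi^2/6$, Lemma 8 gives $R(S)\ge c/J$ for $|S|\le M$.

In its first batch, the policy labels $(400d)^2$ copies for each coordinate of each $s_j$. These coordinates have standard deviation at most $4$, so averaging gives estimates with $\mathbb E\|\hat s_j-s_j\|_1\le1/100$. Let $a_j$ maximize $\langle a,\hat s_j\rangle$. Then

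$$q_{a_j}(s_j)\ge e^{-2\|\hat s_j-s_j\|_1}\max_aq_a(s_j),\qquad\text{so}\qquad\mathbb Eq_{a_j}(s_j)\ge\frac16-\frac1{50}\ge\frac17.$$

In its second batch, the policy labels $\lceil Cd^2J^2\log(2J)\rceil$ copies for each $D_{j,a_j}$. Each $D_{j,a}$ has standard deviation at most $Cd$, because $|\langle a,s_j\rangle|$ and $|\log Z(s_j)|$ are at most $5d$, while $\theta$, $\log G_j$ and $y_{j,a}$ have bounded variances. So the largest of the $J$ averaging errors has second moment at most $1/J^2$. Taking the largest estimate and applying Lemma 9 and (4) gives $R(\pi)\le C/J^2$.

For $J\le M$, we have $\log(2J)\le\log|\mathcal A|\le d$. The two batches then use at most $C(Jd)^3$ labels. We can therefore take $J=\lfloor c'T^{1/3}/d\rfloor$ for a small constant $c'$. This is at least one in the stated range of $M$. ∎

### B.5 Proof of Theorem 3

Center all labels and put $N=T+1\ge2$. We use upper semicontinuous versions of all densities.

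**Lemma 10.** *Let $p$ be an isotropic log-concave density on $\mathbb R^N$. Then:*

*(a) $p(w)\ge e^{-3N}\sup p$ for $|w|\le1$;*

*(b) $p(x+w)\ge e^{-3N\gamma}\,p(x/(1-\gamma))$ for all $x$, $0<\gamma<1$ and $|w|\le\gamma$;*

*(c) $p(x)\le N^{CN}e^{-|x|/2}\,p(x/2)$ for all $x$.*

*Proof.* (a) Write $p=e^{-V}$, let $X\sim p$, and let $U=V(X)+E$ with an independent $E\sim\mathrm{Exp}(1)$. The pair $(X,U)$ has the log-concave density $e^{-u}\mathbf 1\{u\ge V(x)\}$.

For every affine $\ell\le V$, the variable $U-\ell(X)$ is nonnegative and log-concave. By (F2) and (F3),

$$|\nabla\ell|=\operatorname{sd}\ell(X)\le\mathbb EU-\ell(0)+\sqrt{N+1}.$$

So, for $|w|\le1$,

$$\ell(w)\le\inf V+N+1+\sqrt{N+1}\le\inf V+3N.$$

Taking the supremum over $\ell$ proves (a).

(b) Log-concavity gives $p(x+w)\ge p(x/(1-\gamma))^{1-\gamma}p(w/\gamma)^\gamma$. Now apply (a).

(c) Let $P=\sup p$. By (a), $p\ge e^{-3N/2}\sqrt{p(x)P}$ on the ball of radius $1/2$ around $x/2$. By (F3), this ball has probability at most $e^{3/2-|x|/2}$. Since $\mathbb P(|X|\le2\sqrt N)\ge3/4$, its volume is at least $\frac34(4\sqrt N)^{-N}/P$. Together these bounds give

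$$\sqrt{p(x)/P}\le N^{CN}e^{-|x|/2}.$$

Multiplying by $\sqrt{p(x)P}\le e^{3N/2}p(x/2)$ proves (c). ∎

Now fix a policy, and let $I$ be the sequence of indices that it selects. For each sequence $\iota$ of $T$ distinct indices, choose a test example $k(\iota)$ that attains $f(\iota)$. Let $X^\iota\in\mathbb R^N$ be the Gram–Schmidt orthonormalization in $L^2$ of

$$(Y_{\iota_1},\dots,Y_{\iota_T},Y_{*,k(\iota)}).$$

It has an isotropic log-concave density $p_\iota$. Its first $T$ coordinates are the innovations, and

$$Y_{*,k(\iota)}=\ell_\iota(X^\iota_{1:T})+\sqrt{f(\iota)}\,X^\iota_N\tag{5}$$

for a linear function $\ell_\iota$.

Let $A_\iota\subseteq\mathbb R^N$ be the set of points whose first $T$ coordinates, read as innovations, make the policy select $\iota$. Thus $\{I=\iota\}=\{X^\iota\in A_\iota\}$. For any $\beta>0$, running the policy on the labels $Y/\beta$ also selects exactly one sequence. Hence

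$$\sum_\iota\int_{A_\iota}\beta^Np_\iota(\beta x)\,dx=1.\tag{6}$$

Combining (6) with Lemma 10(b) gives, for $0<\gamma<1$,

$$\sum_\iota\int_{A_\iota}\inf_{|w|\le\gamma}p_\iota(x+w)\,dx\ \ge\ e^{-3N\gamma}(1-\gamma)^N\ \ge\ 1-4N\gamma.\tag{7}$$

Combining (6) at $\beta=1/2$ with Lemma 10(c) gives

$$\mathbb P(|X^I|>r)\le N^{CN}e^{-r/2}.\tag{8}$$

Let $g_H$ be the density of $X^I_N$ given $H$. Membership in $A_\iota$ does not depend on the last coordinate, so $g_H$ is the ordinary conditional density under $p_I$. In particular, its superlevel sets are intervals. Restricting $w$ in (7) to the last coordinate gives

$$4N\gamma\ \ge\ \mathbb E\int\Big(g_H(z)-\inf_{|w|\le\gamma}g_H(z+w)\Big)dz\ =\ \mathbb E\int_0^\infty\min\big(2\gamma,\ |\{g_H>v\}|\big)\,dv.$$

Divide by $2\gamma$ and let $\gamma\downarrow0$. Monotone convergence gives $\mathbb E\sup g_H\le2N$. By (5), (F4) and Jensen's inequality,

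$$R(\pi)\ \ge\ \mathbb E\frac{f(I)}{12(\sup g_H)^2}\ \ge\ \frac{f(S_*)}{48N^2}.$$

Finally, $R_k(S_*)\le f_k(S_*)$ because the posterior mean is at least as accurate as any affine predictor. ∎

### B.6 Proof of Theorem 4

**Part (a).** It suffices to treat one test example, since we can then take the union of $K$ designs. We keep the notation of Appendix B.5. Set

$$\delta=c\,\epsilon^2/N^4,\qquad\gamma=\delta/(2N^{3/2}),\qquad r=CN\log(N/\delta),$$

where $C$ is large enough that the right side of (8) is at most $\delta$. For any offsets, Algorithm 1 returns at most

$$T+T(2r/\gamma+1)^T\le(T/\epsilon)^{CT}$$

examples. We show that some choice of offsets has small risk.

Draw the offsets independently and uniformly from $[0,\gamma)$, and simulate the policy as follows. When it requests its $t$-th example, compute the true innovation $X_t$ for the sequence requested so far. Then report the point $X'_t$ of $o_t+\gamma\mathbb Z$ nearest to $X_t$. Let $I'$ be the resulting sequence of indices.

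Given all labels and all earlier offsets, $w_t=X'_t-X_t$ is uniform on $[-\gamma/2,\gamma/2]$. So $w=(w_1,\dots,w_T,0)$ is independent of the labels, and $4N|w|\le\delta$. Moreover,

$$\{I'=\iota\}=\{X^\iota+w\in A_\iota\}.$$

Hence $(I',X^{I'}+w)$ has density $\mathbf 1_{A_\iota}(x)\,\mathbb E_wp_\iota(x-w)$. By (7), its total variation distance from $(I,X^I)$ is at most $\delta$.

Let $\mu_\iota(z)=\mathbb E[X^\iota_N\mid X^\iota_{1:T}=z]$, extended by zero outside the support. Consider the prediction

$$\hat Y=\ell_{I'}(X^{I'}_{1:T})+\sqrt{f(I')}\,\mu_{I'}(X').$$

By (5), its error is the same function of $(I',X^{I'}+w)$ as the error $e_0$ of the policy's posterior mean is of $(I,X^I)$.

Let $\hat Y_1$ be the best affine prediction from $S_*$, with error $e_1$. If some $|X'_t|$ exceeds $r$, stop the simulation and set $\hat Y=\hat Y_1$. This version of $\hat Y$ uses only labels in the output of Algorithm 1. By the total variation bound and (8), its error can be coupled to equal $e_0$ with probability at least $1-2\delta$.

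To control the remaining event, put $v=\mathbb Ee_1^2$. Theorem 3 gives $v\le48N^2R(\pi)$, and (F3) gives $\mathbb Ee_1^4\le Cv^2$. Clip $\hat Y$ to $[\hat Y_1-L,\hat Y_1+L]$, where $L^2=v/\sqrt\delta$.

If $|e_1|\le L$, clipping does not increase the error and bounds it by $2L$. Otherwise, the clipped error is at most $2|e_1|$. So the mean squared error is at most

$$R(\pi)+8L^2\delta+\frac{4\,\mathbb Ee_1^4}{L^2}\ \le\ (1+CN^2\sqrt\delta)R(\pi)\ \le\ (1+\epsilon)R(\pi).$$

Some fixed choice of offsets does at least as well as this average. The posterior mean given the corresponding design does at least as well again.

**Part (b).** When $\epsilon$ exceeds a fixed positive constant, the claim follows from Theorem 1 with $M=\lfloor e^{c'T}\rfloor$ and $c'$ small. So assume that $\epsilon$ is small. By Bertrand's postulate, there is a prime $B\ge17$ with

$$\tfrac12(8\epsilon)^{-1/4}\le B\le(8\epsilon)^{-1/4}.$$

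Put $D=\lfloor(T-1)/2\rfloor$ and $\kappa=2/B^2$. Since $H_B(1/2)\le3/4$, (F6) gives a linear code in $\mathbb F_B^D$ with relative distance at least $1/2$ and at least $B^{D/4-1}$ words.

Delete the identically zero coordinates, map each symbol to the corresponding $B$-th root of unity in $\mathbb R^2$, and scale the words to unit length. The resulting set $\mathcal A$ has a transitive group of rotations and satisfies

$$\sum_aa=0,\qquad|a-a'|^2\ge8/B^2\quad(a\ne a').$$

We work in the span of $\mathcal A$, whose dimension is at most $2D$, and let $\Omega$ be this whole space. The origin is interior to the convex hull of $\mathcal A$, so $Z^{-\kappa}$ decays exponentially. Take one block. The test label is $u$, and the training labels are the coordinates of $s$ and the $y_a$.

Integrating $\operatorname{div}(\xi Z^{-\kappa})$ gives $\mathbb E(1-|\xi|^2)=\kappa\,\mathbb E|\xi|^2\le\kappa$. Also,

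$$1-|\xi|^2=\frac12\sum_{a,a'}q_aq_{a'}|a-a'|^2\ge2\kappa\,(1-\max_aq_a).$$

Hence $\mathbb E\max_aq_a\ge1/2$.

Given $s$, predicting $u$ is the same as estimating $X=\log G-\mathbb E\log G$. This is a log-concave variable with variance

$$v=\sum_{i\ge0}(\kappa+i)^{-2}\le2/\kappa^2.$$

*The policy.* It labels $s$, and then the $y_a$ with the largest $q_a(s)$. We have $\operatorname{cov}(\log G,G)=1$ and $\operatorname{var}[e^{y_a}\mid s]=1+\kappa q_a^2\le2$. So linear regression on $e^{y_a}$ lowers the conditional variance by at least $q_a^2/2$. Therefore

$$R(\pi)\le v-\tfrac18\le v(1-\kappa^2/16).$$

*Fixed designs.* Let $|S|\le M$, and give the design $s$ for free. Let $O$ denote its data and put $\mu(O)=\mathbb E[X\mid O]$. By Lemma 6(c), outside an event of probability at most $\zeta=M/|\mathcal A|$, the data agree with some $O'$ that is independent of $X$. Thus

$$\mathbb E|\mu(O)|=\mathbb E\big[X\big(\operatorname{sign}\mu(O)-\operatorname{sign}\mu(O')\big)\big]\le2\sqrt{v\zeta}.$$

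By Hölder's inequality and (F3),

$$v-R(S)\le\mathbb E\mu(O)^2\le(\mathbb E|\mu(O)|)^{2/3}(\mathbb EX^4)^{1/3}\le Cv\,\zeta^{1/3}.$$

If $M\le c\kappa^6|\mathcal A|$, then $R(S)\ge v(1-\kappa^2/32)$. It follows that

$$R(S)/R(\pi)>1+\kappa^2/32=1+1/(8B^4)\ge1+\epsilon.$$

Finally, $c\kappa^6|\mathcal A|\ge cB^{D/4-13}\ge(1/\epsilon)^{c'T}$ for $T\ge T_0$. ∎

### B.7 Proof of Theorem 5

First let $p=e^{-V}$, with $V$ smooth and $\nabla^2V$ bounded between two positive multiples of the identity. Let $e^{-W}$ be the density of $Y$, so that $\nabla^2W\succ0$. Let $h(y)$ and $v(y)$ be the mean and variance of $-\log p(Z\mid y)$ given $Y=y$.

The perspective $\beta V(y/\beta,z/\beta)$ is jointly convex for $\beta>0$. By Prékopa's theorem,

$$\Phi(y,\beta)=-\log\int e^{-\beta V(y/\beta,\,z/\beta)}dz=\beta W(y/\beta)+\Psi(y/\beta,\beta)$$

is convex, where

$$\Psi(y,\beta)=-K\log\beta-\log\int p(z\mid y)^\beta dz.$$

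At $\beta=1$, for every $y$,

$$\Psi=0,\qquad\partial_\beta\Psi=h(y)-K,\qquad\partial_\beta^2\Psi=K-v(y).$$

Fix $e\in\mathbb R^T$ and differentiate $\Phi(y+\tau(e+y),1+\tau)$ twice at $\tau=0$. Convexity gives

$$e^\top\nabla^2W(y)\,e+2\langle\nabla h(y),e\rangle+K-v(y)\ge0.$$

Minimizing over $e$ yields $\nabla h^\top(\nabla^2W)^{-1}\nabla h\le K-v$. By (F5) and the law of total variance,

$$\operatorname{var}[\log p(Z\mid Y)]=\operatorname{var}h(Y)+\mathbb Ev(Y)\le K.$$

For general $p$, convolve with $\mathcal N(0,I/j)$, multiply by $e^{-|x|^2/j}$ and normalize. The resulting densities satisfy the assumptions above. Along a subsequence, they and their $Y$-marginals converge almost everywhere. Write the variance as half of the mean squared difference between two independent copies. Fatou's lemma then gives the bound for $p$.

Equality holds when $Z$ has independent exponential coordinates and is independent of $Y$.

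For $K=1$, the bound implies $\operatorname{sd}(2h(Y))\le2$. By (F4), $2h(Y)-\log\operatorname{var}[Z\mid Y]$ lies in an interval of length $\log(\pi e/2)<2$, so its standard deviation is less than one. Hence $\operatorname{sd}(\log\operatorname{var}[Z\mid Y])\le3$. ∎
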